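# A Jensen Inequality for Causally Delayed Updates and Asynchronous Best Response in Generalized Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic potential games in which $N$ players with convex problems share a constraint, observe one another with delays of at most $\tau\ge1$ iterations, and must remain feasible throughout. Lei and Shanbhag left this regime open. In our scheme, a randomly activated player moves a fraction $\gamma$ of the way to its proximal best response. For a compact convex shared set, the iterates stay feasible whenever $\gamma\le\tau^\tau/(\tau+1)^{\tau+1}$, and this constant is best possible when $N>\tau$. With Lipschitz gradients, summable errors and a suitable proximal weight independent of $\tau$, the Nash gap tends to zero almost surely.

Our main result concerns *causal* delays, under which a player who sees a move also sees the moves on which it was based. We prove that relaxed updates then preserve the interior of every convex set if and only if the steplengths satisfy Shearer's criterion for the Lovász local lemma on the graph of concurrent moves. In that case they satisfy a Jensen inequality with no error term for delay. This gives convergence for nonsmooth, weakly convex potentials. For convex potentials with initial suboptimality $\Delta$, relaxed exact best responses with uniform activation and no proximal term have total expected Nash gap at most $e^2N(\tau+1)\Delta$. This is optimal within a factor of 60 among feasibility-preserving rules that use only local information and never leave a dominant initial strategy. We also treat weakly convex constraints.

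## 1 Introduction

Potential games [11] model congestion control, routing and Cournot competition. In these applications the players often draw on common capacities, so that their strategy sets are coupled, and each player learns of its rivals' decisions only after a delay.

**Motivation.** Lei and Shanbhag [10] prove convergence of an asynchronous inexact proximal best-response (BR) scheme either with delays or with shared constraints. They leave the combination unresolved, noting that a player may have no feasible reply to outdated information. There is also a second obstacle: two players may claim the same spare capacity before either sees the other.

Even without shared constraints, their proximal weight must be of order $\tau L$, where $L$ is a Lipschitz constant of the gradients. This reflects the usual treatment of delay as a gradient perturbation, which cannot accommodate hard constraints, barriers or kinks. We ask when convexity alone can absorb the delay.

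**Problems of interest.** Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$, and the profile $x$ must lie in a set $C$. Given $x_{-i}$, the player solves
$$\min_{v\in X_i(x_{-i})} f_i(v,x_{-i})\triangleq\mathbb E[\psi_i(v,x_{-i};\xi)],\qquad X_i(x_{-i})\triangleq\{v:(v,x_{-i})\in C\}.$$
A feasible profile that solves all $N$ problems is a *generalized Nash equilibrium* (GNE). We suppose that there is a potential $P$ with
$$f_i(v,x_{-i})-f_i(v',x_{-i})=P(v,x_{-i})-P(v',x_{-i})\qquad\forall v,v'\in X_i(x_{-i}).\tag{1}$$
We study two classes.

**(G1):** *Convex shared constraints.* The set $C$ is convex, while $P$ may be nonconvex.

**(G2):** *Nonconvex shared constraints.* The set $C$ is given by weakly convex inequalities that are convex in each player's strategy.

**Prior Research.** Three lines of work are relevant.

*(i) Generalized and stochastic Nash games.* Gauss–Seidel schemes for generalized potential games were analyzed without delays in [7], and [10] gives stochastic counterparts. Xiao and Shanbhag [16] treat nonsmooth games with private strategy sets by Moreau smoothing. The asynchronous methods of [4, 17] allow delays and affine coupling. They rely on monotonicity and on exchanging multipliers, and they satisfy the coupling constraints in the limit.

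*(ii) Asynchronous relaxation.* Steplengths that shrink with the delay bound are classical [2]. Relaxed block minimization under delays is studied in [3, 15], with a smooth coupling term and decomposable constraints. For mobile robots, Kirkpatrick et al. [9] preserve distance constraints by scaling moves with a bound on the asynchrony, and they prove an impossibility result without such a bound.

*(iii) Positivity of recursions.* The constant $\tau^\tau/(\tau+1)^{\tau+1}$ is the known oscillation threshold of $s(k+1)=s(k)-\gamma s(k-\tau)$; see [6]. Shearer [14] characterized the Lovász local lemma by the positivity of an independence polynomial; see also [13]. Our inductions on ratios follow these two literatures, and the notion of a cut comes from distributed computing [5]. To our knowledge, their connection with convex inequalities for asynchronous updates is new.

| Work | Coupling | Delays | Feasibility | Main condition |
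|---|---|---|---|---|
| [10], Theorem 1 | none | bounded | always | Lipschitz gradients |
| [7]; [10], Corollary 2 | shared set | none | always | inner semicontinuous sections |
| [4, 17] | affine | bounded | in the limit | monotonicity |
| Theorem 3 | convex | bounded, causal | always | weakly convex potential |
| Theorem 4 | convex | bounded | always | Lipschitz gradients |

**Contributions:** **(i)** For causal delays, Theorem 1 characterizes the steplengths that preserve strict feasibility and proves a Jensen inequality for them. **(ii)** For (G1) with arbitrary bounded delays, Theorem 2 gives a feasibility threshold that is sharp when $N>\tau$. Theorem 4 proves almost sure convergence of the Nash gap under Lipschitz gradients. **(iii)** For bounded causal delays, Theorem 3 replaces smoothness by weak convexity and bounds the cumulative gap. For convex potentials, Theorem 5 shows that the bound has optimal order among the rules defined in Section 3. **(iv)** For (G2) with a smooth potential, Theorem 6 proves feasibility and shows that cluster points satisfying a Slater condition are equilibria.

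**Notations:** The norm $\|\cdot\|$ is Euclidean, and $\nabla_i$ is the gradient in block $i$. A function $\varphi$ is *$\rho$-weakly convex* if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. We write $I_k=\{0,\dots,k-1\}$, which is empty for $k\le0$. For an integer $\tau\ge1$, set
$$\eta\triangleq\frac1{\tau+1},\qquad \gamma_\tau\triangleq\eta(1-\eta)^\tau=\frac{\tau^\tau}{(\tau+1)^{\tau+1}}.$$
Then $(1-\eta)^\tau\ge1/e$ and $\frac1{e(\tau+1)}\le\gamma_\tau\le\min\{\frac14,\frac1{e\tau}\}$.

## 2 Asynchronous Relaxed Best-Response Schemes

Section 2.1 states the scheme for (G1), and Section 2.2 collects assumptions and elementary estimates. Section 2.3 proves the Jensen inequality and the feasibility threshold. Section 2.4 establishes convergence, and Section 2.5 applies it to constrained optimization.

### 2.1 Algorithm Design

At iteration $k$, the active player $i_k$ has the *view*
$$y(k)\triangleq\big(x_j(k-d_{i_kj}(k))\big)_{j=1}^N,$$
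where $d_{ii}(k)=0$ and $x(k)=x(0)$ for $k<0$. The player need not know the individual delays or the counter $k$.

> **Algorithm 1 (Asynchronous relaxed inexact BR scheme).** Choose $x(0)\in C$, $\gamma\in(0,1]$ and $\mu\ge0$. For $k=0,1,\dots$:
>
> **(S.1)** Activate player $i=i_k$.
>
> **(S.2)** If $y(k)\notin C$, skip the move by setting $z(k)=y(k)$ and $\varepsilon_k=0$. Otherwise set $z_{-i}(k)=y_{-i}(k)$, and let $z_i(k)$ be a feasible point whose value is within $\varepsilon_k\ge0$ of
> $$\inf_{v\in X_i(y_{-i}(k))}\Big[f_i(v,y_{-i}(k))+\tfrac\mu2\|v-x_i(k)\|^2\Big].\tag{2}$$
>
> **(S.3)** Set $u(k)=z(k)-y(k)$ and $x(k+1)=x(k)+\gamma u(k)$.

Only block $i_k$ changes. We call $z(k)$ the *target* of move $k$. The scheme of [10] corresponds to $\gamma=1$.

The set of moves *seen* by move $k$ is $A_k\triangleq\{l\in I_k: l<k-d_{i_ki_l}(k)\}$. Thus
$$y(k)=x(0)+\gamma\sum_{l\in A_k}u(l).$$

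**Definition 1.** The delays are *causal* if $l\in A_k$ implies $A_l\subseteq A_k$.

Constant delays with $d_{ih}\le d_{ij}+d_{jh}$ are causal. This includes shortest-path latencies in a network and the *uniform delay* $d_{ij}=\tau$ for $i\ne j$. Delays are also causal when each player reads snapshots of the entire rival profile in chronological order, whatever their ages.

### 2.2 Assumptions and Preliminary Results

**Assumption 1 (Game).** The set $C$ is compact and convex, with diameter $D$. Each $f_i(\cdot,x_{-i})$ is convex on $X_i(x_{-i})$, and (1) holds for a continuous $P:C\to\mathbb R$.

**Assumption 2 (Activation and delays).** There is a filtration $\{\mathcal F_k\}$ such that $x(0),\dots,x(k)$ and $i_0,\dots,i_{k-1}$ are $\mathcal F_k$-measurable. The index $i_k$ is independent of $\mathcal F_k$, with $\mathbb P(i_k=i)=p_i\ge p_{\min}>0$. All delays lie in $\{0,\dots,\tau\}$.

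**Assumption 3 (Inexactness).** $\sum_k\mathbb E[\varepsilon_k]<\infty$.

**Remark 1.** Suppose unbiased sampled subgradients have second moments at most $M^2$. Then $J$ projected stochastic subgradient steps with averaging solve (2) feasibly, with expected error at most $(M+\mu D)D/\sqrt J$ [12]. Assumption 3 holds if every player takes $J=n^3$ at its own $n$th activation.

Misspecified costs, as in [10], fit the same framework. If $|f_i(x;\vartheta)-f_i(x;\vartheta^*)|\le L'\|\vartheta-\vartheta^*\|$, then using an estimate $\vartheta$ of $\vartheta^*$ adds at most $2L'\|\vartheta-\vartheta^*\|$ to $\varepsilon_k$.

Let $\Delta\triangleq P(x(0))-\inf_CP$. We measure progress by the regularized Nikaido–Isoda gap [8], namely $V\triangleq\sum_iV_i$ with
$$V_i(x)\triangleq\sup_{v\in X_i(x_{-i})}\Big[P(x)-P(v,x_{-i})-\tfrac\mu2\|v-x_i\|^2\Big]\ge0,\qquad x\in C.$$
We write $V_i^0$ and $V^0$ when $\mu=0$, and call $V^0$ the *Nash gap*.

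**Lemma 1.** Under Assumption 1, $V_i\le V_i^0\le\max\{2V_i,\ D\sqrt{2\mu V_i}\}$. In particular, $V(x)=0$ if and only if $x$ is a GNE.

**Proof.** The first inequality is clear. Moving a fraction $t\in(0,1]$ toward a best response shows that $V_i\ge tV_i^0-\mu t^2D^2/2$. If $2V_i\ge\mu D^2$, take $t=1$. Otherwise take $t=\sqrt{2V_i/(\mu D^2)}$, or let $t\downarrow0$ when $V_i=0$. $\square$

The next results do not involve the game. Given sets $A_k\subseteq I_k$ and steplengths $\gamma_k\ge0$, an *execution* is generated from arbitrary vectors $x(0),z(0),z(1),\dots$ by
$$x[S]\triangleq x(0)+\sum_{l\in S}\gamma_l\big(z(l)-y(l)\big),\qquad y(k)=x[A_k],\qquad x(k)=x[I_k].\tag{3}$$
Each $x[S]$ is an affine combination of $x(0)$ and the targets. Its coefficients depend only on $S$, the sets $A_k$ and the steplengths.

**Lemma 2.** Suppose that $I_{k-\tau}\subseteq A_k$ for all $k$ and that all steplengths lie in $[0,\gamma_\tau]$.

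(a) In a scalar execution with nonnegative $x(0)$ and nonnegative targets, $x(k+1)\ge(1-\eta)x(k)\ge0$ for all $k$.

(b) In any execution, the coefficients expressing $x(k)$ in terms of $x(0)$ and the targets are nonnegative.

**Proof.** (a) Suppose the claim holds for all $l<k$. Then
$$x(l)-x(l+1)\le\eta x(l)\le\eta(1-\eta)^{-(k-l)}x(k).$$
Only the last $\tau$ moves can be unseen, so
$$y(k)=x(k)+\sum_{l\in I_k\setminus A_k}\big(x(l)-x(l+1)\big)\le x(k)\Big(1+\eta\sum_{m=1}^\tau(1-\eta)^{-m}\Big)=\frac{x(k)}{(1-\eta)^\tau}.$$
Hence $x(k+1)\ge x(k)-\gamma_ky(k)\ge(1-\eta)x(k)$.

(b) Each coefficient is itself a scalar execution whose initial point and targets lie in $\{0,1\}$. Apply (a). $\square$

Finally, for Algorithm 1 with $\gamma\le\gamma_\tau$, put
$$b_k\triangleq\gamma\sum_{l\in I_k\setminus I_{k-\tau}}\|u(l)\|,\qquad U_K\triangleq\sum_{k<K}\|u(k)\|^2.$$
Both $\|y(k)-x(k)\|$ and $\|y(k)-x(k-\tau)\|$ are at most $b_k$. Since $\gamma\tau\le1/e$, the Cauchy–Schwarz inequality gives
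$$\sum_{k<K}b_k^2\le e^{-2}U_K,\qquad\sum_{k<K}b_k\|u(k)\|\le e^{-1}U_K.\tag{4}$$

### 2.3 A Jensen Inequality and the Feasibility Threshold

Fix causal sets $A_0,\dots,A_{K-1}$ and positive steplengths, with no bound on the delays. The relation $l\in A_k$ is a strict partial order. The *concurrency graph* joins two moves when neither sees the other, so its independent sets are the chains of this order. Define
$$Z(S)\triangleq\sum_{T\subseteq S,\ T\text{ a chain}}\ \prod_{l\in T}(-\gamma_l),\qquad S\subseteq I_K,$$
where the empty chain contributes $1$.

A set $S$ is a *cut* if $k\in S$ implies $A_k\subseteq S$. Both $I_k$ and $A_k$ are cuts. The points $x[S]$ indexed by cuts are the states that arise under some interleaving of the moves consistent with what the players saw.

**Theorem 1 (Jensen inequality under causal delays).** The following are equivalent.

(a) $Z(S)>0$ for every cut $S$.

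(b) $Z(S)>0$ for every $S\subseteq I_K$.

(c) For every convex set $C$ and every execution with $x(0)\in\operatorname{int}C$ and targets in $C$, we have $x[S]\in\operatorname{int}C$ for every cut $S$.

Suppose these hold, and let $C$ be any convex set containing $x(0)$ and the targets. Then, for all cuts $R\subseteq S$,
$$x[S]\in\theta\,x[R]+(1-\theta)C,\qquad\theta=Z(S)/Z(R)\in(0,1].\tag{5}$$
In particular $x[S]\in C$. Moreover, every convex $\varphi:C\to\mathbb R$ satisfies
$$\varphi(x[S])\le\varphi(x(0))+\sum_{k\in S}\gamma_k\big[\varphi(z(k))-\varphi(y(k))\big].\tag{6}$$
Conversely, if $Z$ is negative on some cut, then (6) fails for some cut, scalar execution and convex $\varphi:\mathbb R\to\mathbb R$.

**Proof.** Let $k$ be a maximal element of a cut $S$, and let $S'=S\setminus\{k\}$. Then $S'$ is a cut containing $A_k$. Splitting chains according to whether they contain $k$, and using (3), gives
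$$Z(S)=Z(S')-\gamma_kZ(A_k),\qquad x[S]=x[S']-\gamma_kx[A_k]+\gamma_kz(k).\tag{7}$$
By induction, $x[S]=Z(S)x(0)+\sum_lc_l(S)z(l)$, where $c_l(\emptyset)=0$ and
$$c_l(S)=c_l(S')-\gamma_kc_l(A_k)+\gamma_k\mathbf 1_{\{l=k\}}.$$

*(a) implies (5) and (c).* We show by induction on $|S|$ that
$$c_l(R)/Z(R)\le c_l(S)/Z(S)\qquad\text{for all cuts }R\subseteq S.$$
If $R\ne S$, let $k$ be the largest integer in $S\setminus R$. It is maximal in $S$, since a move of $S$ that saw $k$ would lie in $R$ and force $k\in R$. Put $r=c_l(S')/Z(S')$. The induction hypothesis gives $c_l(R)\le rZ(R)$ and $c_l(A_k)\le rZ(A_k)$. Therefore
$$c_l(S)\ge rZ(S')-\gamma_krZ(A_k)=rZ(S),$$
which completes the induction.

It follows that
$$x[S]-\theta x[R]=\sum_l\big(c_l(S)-\theta c_l(R)\big)z(l)$$
has nonnegative coefficients, and they sum to $1-\theta$. This proves (5). Taking $R=\emptyset$ puts the positive weight $Z(S)$ on $x(0)$, which proves (c).

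*(c) implies (b).* Fix $B\subseteq I_K$. Take $C=[0,\infty)$ and $x(0)=1$. Let $z(k)=0$ for $k\in B$ and $z(k)=y(k)$ otherwise. Since $y(k)$ depends only on earlier targets, (c) shows inductively that all targets lie in $C$. On cuts, $x[S]$ and $Z(S\cap B)$ satisfy the same recursion and initial condition. Thus $Z(B)=x[I_K]>0$. The implication from (b) to (a) is immediate.

*Proof of (6).* Let $h[S]$ denote the right side of (6). The pairs $(x[S],h[S])$ form an execution with initial point $(x(0),\varphi(x(0)))$ and targets
$$\big(z(k),\ \varphi(z(k))+h[A_k]-\varphi(y(k))\big).$$
Suppose the targets before $k$ lie in the epigraph of $\varphi$. By (5), so does $(y(k),h[A_k])$. Hence $h[A_k]\ge\varphi(y(k))$, and target $k$ also lies in the epigraph. By induction all targets do. One more application of (5) gives $h[S]\ge\varphi(x[S])$.

*The converse.* Let $S$ be a minimal cut with $Z(S)<0$. Take $x(0)=1$, zero targets, and $\varphi(t)=\max\{-t,0\}$. Then $y(k)=Z(A_k)\ge0$ for $k\in S$. The right side of (6) is zero, while the left side is $-Z(S)>0$. $\square$

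**Remark 2.** (i) If all moves are concurrent, then $Z(S)=1-\sum_{l\in S}\gamma_l$ and (6) is the classical Jensen inequality. In general, (6) guarantees every move the fraction $\gamma_k$ of the improvement it anticipated at its outdated view.

(ii) Condition (b) is Shearer's criterion [13, 14]. It holds exactly when every family of events with this dependency graph and probabilities at most $\gamma_k$ can be avoided with positive probability. By the local lemma, a constant steplength $\gamma\le1/(e(d+1))$ suffices if each move is concurrent with at most $d$ others.

(iii) If a constraint or a convex term of $P$ involves only some players, the theorem applies to their coordinates and moves alone. For that constraint or term, only concurrency among those players matters.

(iv) Causality cannot be dropped from (6). Take $A_1=\{0\}$, $A_2=\{1\}$, $x(0)=0$ and targets $1,0,0$. For any constant $\gamma>0$ we get $y(2)=-\gamma^2$, and (6) fails for $S=I_3$ and $\varphi(t)=\max\{-t,0\}$.

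Feasibility of the actual iterates does not require causality.

**Theorem 2 (Sharp feasibility threshold).** Let Assumptions 1 and 2 hold.

(a) If $\gamma\le\gamma_\tau$, then $x(k)\in C$ for all $k$ on every sample path.

(b) If, in addition, the delays are causal, then Theorem 1(a) holds for every $K$, no move is skipped, and $Z(A_k)\ge Z(I_{k-\tau})/e$.

(c) Let $N\ge\tau+1$, $\gamma\in(\gamma_\tau,1]$ and $\mu\ge0$. There is a game with linear costs in which Algorithm 1, with exact responses and uniform delay $\tau$, leaves $C$ with positive probability.

**Proof.** (a) Regard a skipped move as having steplength zero and target $x(0)$. All targets then lie in $C$, and Lemma 2(b) applies.

(b) For a cut $S$, consider the scalar execution with initial point $1$, zero targets, and steplengths $\gamma\mathbf 1_{\{l\in S\}}$. By (7), its state at time $m$ is $Z(S\cap I_m)$. Lemma 2(a) gives $Z(S)>0$. For $S=A_k$ it also gives $Z(A_k)\ge(1-\eta)^\tau Z(I_{k-\tau})$. Finally, (5) shows inductively that $y(k)\in C$.

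(c) Let $C=\{x\in\mathbb R_+^N:\sum_ix_i\le1\}$, $x(0)=0$ and $f_i=-(\mu+1)x_i$. Every exact response takes all the visible slack. Activate the players cyclically. Since $N>\tau$, we have $y(k)=x(k-\tau)$. While the iterates are feasible, the slack $s(k)=1-\sum_ix_i(k)$ therefore obeys
$$s(k+1)=s(k)-\gamma s(k-\tau).$$

Suppose $s(k)\ge0$ for all $k$. A first zero would be followed by a negative value, so all $s(k)$ are positive. The ratios $r_k=s(k+1)/s(k)\in(0,1)$ satisfy
$$\gamma=(1-r_k)r_{k-1}\cdots r_{k-\tau}\qquad(k\ge\tau).$$
Passing to a subsequence on which $r_k$ tends to $r=\limsup r_k$ gives $\gamma\le(1-r)r^\tau\le\gamma_\tau$, a contradiction. Thus a finite activation sequence causes infeasibility, and that sequence has positive probability. $\square$

### 2.4 Convergence Analysis

Inequality (6) controls the gains that players perceive. We want to control the gap at the true iterates, although this gap can be discontinuous under shared constraints. The decomposition (5) provides the link: a fixed fraction of any deviation available at $x(k-\tau)$ is still available at $y(k)$.

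**Theorem 3 (Cumulative gap without smoothness).** Let Assumptions 1 and 2 hold with causal delays. Suppose $P$ is $\rho$-weakly convex on $C$ for some $\rho\ge0$, and let $\mu\ge3\rho$ and $\gamma\le\gamma_\tau$.

(a) On every sample path and for every $K$,
$$P(x(K))+\frac\gamma e\sum_{k<K}V_{i_k}(x(k-\tau))+\frac{\gamma\mu}6U_K\le P(x(0))+\gamma\sum_{k<K}\varepsilon_k.\tag{8}$$

(b) For every $K$,
$$\sum_{k<K}\mathbb E[V(x(k))]\le\frac e{p_{\min}}\Big(\frac\Delta\gamma+\sum_{k<K+\tau}\mathbb E[\varepsilon_k]\Big).$$
Under Assumption 3, $V^0(x(k))\to0$ almost surely and in mean.

(c) If $P$ is convex, then $\mu=0$, $\gamma=\gamma_\tau$, $p_i=1/N$ and exact responses give
$$\sum_{k\ge0}\mathbb E[V^0(x(k))]\le e^2N(\tau+1)\Delta.$$

**Proof.** (a) Let $q=\frac12\|\cdot\|^2$ and $Q=P+\rho q$, which is convex. Consider the execution $(x[S],H[S])$ with initial point $(x(0),Q(x(0)))$ and targets $(z(k),Q(z(k)))$. Write $H(k)=H[I_k]$. Theorems 1 and 2(b), applied to the epigraph of $Q$, give
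$$H[S]\ge Q(x[S])\ \text{ on cuts},\qquad H(k+1)-H(k)=\gamma\big(Q(z(k))-H[A_k]\big).\tag{9}$$

Fix $k$, and abbreviate $i=i_k$, $y=y(k)$, $z=z(k)$, $u=u(k)$, $\bar x=x(k-\tau)$ and $\theta=1/e$. Apply (5) to $I_{k-\tau}\subseteq A_k$. The weight on the earlier state is at least $\theta$. That state lies in the epigraph, so any excess weight can be moved to the second term. Hence
$$(y,H[A_k])=\theta\,(\bar x,H(k-\tau))+(1-\theta)(w,h)$$
for some $w\in C$ and $h\ge Q(w)$.

Let $v$ be supported on block $i$, with $\bar x+v\in C$. Then $y+\theta v=\theta(\bar x+v)+(1-\theta)w\in C$. Convexity and (9) give
$$Q(y+\theta v)\le\theta Q(\bar x+v)+(1-\theta)h\le H[A_k]+\theta\big(Q(\bar x+v)-Q(\bar x)\big).\tag{10}$$
The point $y+\theta v$ is a competitor in (2). By (1),
$$P(z)+\tfrac\mu2\|u\|^2\le P(y+\theta v)+\tfrac\mu2\theta^2\|v\|^2+\varepsilon_k.$$
Substituting (10) and expanding the quadratic terms yields
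$$\begin{aligned}P(z)+\tfrac\mu2\|u\|^2\le{}&H[A_k]-\rho q(y)+\theta\big(P(\bar x+v)-P(\bar x)\big)\\&+\rho\theta(\bar x-y)^Tv+\tfrac\theta2\big(\rho(1-\theta)+\mu\theta\big)\|v\|^2+\varepsilon_k.\end{aligned}$$
We have $(\bar x-y)^Tv\le\frac12b_k^2+\frac12\|v\|^2$. Also $\rho(2-\theta)+\mu\theta\le\mu$, because $\mu\ge3\rho$. Taking the infimum over $v$ gives
$$Q(z)-H[A_k]\le-\theta V_i(\bar x)+\varepsilon_k-\tfrac\mu2\|u\|^2+\rho\big(q(z)-q(y)\big)+\tfrac{\rho\theta}2b_k^2.\tag{11}$$

Next, $z=y+u$ and $x(k+1)=x(k)+\gamma u$ imply
$$\begin{aligned}\gamma\big(q(z)-q(y)\big)-\big(q(x(k+1))-q(x(k))\big)&=\gamma(y-x(k))^Tu+\tfrac{\gamma(1-\gamma)}2\|u\|^2\\&\le\gamma\big(b_k\|u\|+\tfrac12\|u\|^2\big).\end{aligned}$$
Define $\Phi_k\triangleq H(k)-\rho q(x(k))$, so that $\Phi_0=P(x(0))$ and $\Phi_k\ge P(x(k))$. Combining the last estimate with (9) and (11), we obtain
$$\frac{\Phi_{k+1}-\Phi_k}\gamma\le-\theta V_i(\bar x)+\varepsilon_k-\tfrac\mu2\|u\|^2+\rho\Big(\tfrac12\|u\|^2+b_k\|u\|+\tfrac\theta2b_k^2\Big).$$
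Sum over $k<K$. By (4), the last bracket sums to at most $(\frac12+\frac1e+\frac1{2e^3})U_K\le U_K$. Since $\mu/2-\rho\ge\mu/6$, inequality (8) follows.

(b) By Assumption 2, $\mathbb E[V_{i_{k+\tau}}(x(k))]\ge p_{\min}\mathbb E[V(x(k))]$. Take expectations in (8) with $K+\tau$ in place of $K$. Under Assumption 3, the series $\sum_kV(x(k))$ has finite mean, so its terms vanish almost surely. Lemma 1 and bounded convergence finish the proof.

(c) Apply (b) with $\rho=0$ and $1/\gamma_\tau\le e(\tau+1)$. $\square$

In part (c), the only parameter of the scheme is $\tau$. No constant of the game has to be known.

We now allow arbitrary rival-specific delays, as in [10]. Views may then be infeasible, and we use the standard smooth descent estimate in place of Theorem 1.

**Theorem 4 (Almost sure convergence under arbitrary bounded delays).** Let Assumptions 1–3 hold. Suppose $P$ is continuously differentiable near $C$ and, for some $L>0$,
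$$\|\nabla_iP(x)-\nabla_iP(x')\|\le L\|x-x'\|\qquad\forall i,\ \forall x,x'\in C.\tag{12}$$
If $\mu\ge L$ and $\gamma\le\gamma_\tau$, then $u(k)\to0$ almost surely, and $V^0(x(k))\to0$ almost surely and in mean.

**Proof.** All iterates are feasible by Theorem 2(a). Put $W_k=V_{i_k}(y(k))$ if $y(k)\in C$, and $W_k=0$ otherwise. For a move that is not skipped, player-wise convexity and (2) give
$$\nabla P(y(k))^Tu(k)\le P(z(k))-P(y(k))\le-W_k+\varepsilon_k-\tfrac\mu2\|u(k)\|^2.$$
With (12), this shows that every move, skipped or not, satisfies
$$\frac{P(x(k+1))-P(x(k))}\gamma\le-W_k+\varepsilon_k-\frac{\mu-\gamma L}2\|u(k)\|^2+Lb_k\|u(k)\|.$$
Summing, and using (4) and $\gamma\le1/4$, we get
$$\sum_{k<K}W_k+\Big(\frac\mu2-\frac L8-\frac Le\Big)U_K\le\frac\Delta\gamma+\sum_{k<K}\varepsilon_k.$$
The coefficient of $U_K$ is positive. Hence $W_k\to0$ and $u(k)\to0$ almost surely.

Fix $i$, and let $G_k=\{i_k=\dots=i_{k+\tau}=i\}$. Then $G_k\in\mathcal F_{k+\tau+1}$ and $\mathbb P(G_k\mid\mathcal F_k)=p_i^{\tau+1}$. Apply the conditional Borel–Cantelli lemma along each residue class modulo $\tau+1$. For any events $E_k\in\mathcal F_k$, it gives
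$$\{E_k\text{ infinitely often}\}=\{E_k\cap G_k\text{ infinitely often}\}\quad\text{a.s.}\tag{13}$$

On $G_k$ the rivals do not move, so $y(k+\tau)=x(k+\tau)$ and $x_{-i}(k+\tau)=x_{-i}(k)$. For fixed $x_{-i}$, the function $V_i$ is Lipschitz in $x_i$ with constant $M'=\max_C\|\nabla P\|+\mu D$. Therefore
$$V_i(x(k))\mathbf 1_{G_k}\le W_{k+\tau}+M'b_{k+\tau}\to0\quad\text{a.s.}$$
Taking $E_k=\{V_i(x(k))>1/m\}$ in (13) for each integer $m\ge1$ shows that $V_i(x(k))\to0$ almost surely. Lemma 1 and bounded convergence complete the proof. $\square$

To pass from gaps to cluster points, we use the continuity condition of [7, 10]. It holds, for instance, when $C$ is a polytope.

**Corollary 1 (Cluster points are equilibria).** Let Assumption 3 and the hypotheses of Theorem 3 or 4 hold. Suppose each $X_i(\cdot)$ is inner semicontinuous relative to its domain. Then almost surely every cluster point of $\{x(k)\}$ is a GNE. If $\mu>0$, the cluster set is almost surely connected.

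**Proof.** Let $x(k)\to\bar x$ along a subsequence, and let $v\in X_i(\bar x_{-i})$. Along that subsequence choose $v_k\in X_i(x_{-i}(k))$ with $v_k\to v$. Using $v_k$ in the definition of $V_i(x(k))$ and passing to the limit gives $V_i(\bar x)=0$. By Lemma 1, $\bar x$ is a GNE.

If $\mu>0$, then $u(k)\to0$ by (8) or Theorem 4. A bounded sequence with vanishing increments has a connected cluster set. $\square$

### 2.5 Variational Equilibria and Nonconvex Optimization

Under shared constraints, a GNE need not be a stationary point of $P$ over $C$. For differentiable $P$, the stationary points, or *variational equilibria*, are the zeros of
$$G(x)\triangleq\max_{v\in C}\nabla P(x)^T(x-v).$$
Because Theorem 3 needs no Lipschitz constant, we can add a barrier without changing $\gamma$ or $\mu$.

**Corollary 2 (Approximate variational equilibria).** Let Assumption 3 and the hypotheses of Theorem 3 hold, with $P$ continuously differentiable near $C$. Suppose $C=\{x:g_j(x)\le0,\ 1\le j\le m\}$, where each $g_j$ is convex and continuously differentiable with $g_j(x(0))<0$. Fix $\lambda>0$, and let every player add $\lambda B$ to its cost, where $B=-\sum_j\log(-g_j)$. Then all iterates are strictly feasible, and $\limsup_kG(x(k))\le m\lambda$ almost surely.

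**Proof.** The two bounds in Theorem 3(a)–(b) use only a convex domain and a $\rho$-weakly convex potential that is bounded below. They therefore apply to $P+\lambda B$ on $C^\circ=\{x:g_j(x)<0\ \forall j\}$.

Almost surely, (8) bounds $B(x(k))$ from above, so every cluster point $\bar x$ lies in the open set $C^\circ$. The argument of Corollary 1 shows that the regularized gap of the modified game vanishes at $\bar x$. Thus $\nabla P(\bar x)+\lambda\nabla B(\bar x)=0$. For $v\in C$,
$$\nabla P(\bar x)^T(\bar x-v)=\lambda\sum_j\frac{\nabla g_j(\bar x)^T(v-\bar x)}{-g_j(\bar x)}\le\lambda\sum_j\frac{g_j(v)-g_j(\bar x)}{-g_j(\bar x)}\le m\lambda.$$
The result follows from the continuity of $G$. $\square$

## 3 A Lower Bound for Feasibility-Preserving Schemes

We next ask whether memory or randomization can improve Theorem 3(c).

A *local rule* determines an activated player's next strategy from its identity, its own cost function, $C$, $x(0)$, $\tau$, the views at its own activations so far, and a random seed. The seed may be shared by the players, and it is independent of the activations. The rule has no access to the global counter $k$.

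The rule is *quiet* if a player never moves when its initial strategy is its unique best response to every rival profile that admits a feasible reply. Algorithm 1 with exact responses is a quiet local rule.

For $J\subseteq\{1,\dots,N\}$, let $\Gamma_J$ be the game on $C=\{x\in\mathbb R^N_+:\sum_ix_i\le1\}$ with $x(0)=0$, where $f_i=-x_i$ for $i\in J$ and $f_i=x_i$ otherwise. Its potential is linear, and $\Delta=1$ when $J\ne\emptyset$.

**Theorem 5 (Optimality, and necessity of a delay bound).** Let $N\ge2$ and $p_i=1/N$. Consider a quiet local rule whose iterates are almost surely feasible in every $\Gamma_J$ under uniform delay $\tau$.

(a) In some game $\Gamma_{\{i\}}$, we have $\sum_k\mathbb E[V^0(x(k))]\ge N(\tau+2)/8$.

(b) Suppose the rule does not depend on $\tau$ and is feasible for every $\tau$. Then in some game $\Gamma_{\{i\}}$, with probability at least $1/2$, we have $V^0(x(k))\ge1/2$ for all $k$.

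**Proof.** (a) In $\Gamma_{\{i\}}$ the rivals of $i$ never move. The strategy of player $i$ after $n$ of its own activations is therefore a function $a_i(n)$ of the seed alone.

Let $n_0=\lfloor(\tau+1)/2\rfloor$, $j\ne i$ and $n,n'\le n_0$. In $\Gamma_{\{i,j\}}$, consider the event that the run begins with $n$ activations of $i$ followed by $n'$ activations of $j$. It has positive probability and is independent of the seed. These moves occur at times at most $\tau$, so both players see all their rivals at zero. They act as they would in $\Gamma_{\{i\}}$ and $\Gamma_{\{j\}}$, respectively. Feasibility forces
$$a_i(n)+a_j(n')\le1\quad\text{a.s.}$$

The events $B_i=\{a_i(n)>1/2\text{ for some }n\le n_0\}$ are thus pairwise disjoint up to null sets. Choose $i$ with $\mathbb P(B_i)\le1/2$. In $\Gamma_{\{i\}}$, outside $B_i$, we have $V_i^0(x(k))=1-x_i(k)\ge1/2$ until the $(n_0+1)$st activation of $i$. The number of iterations up to that activation is independent of the seed and has mean $N(n_0+1)$. The expected total gap is therefore at least $N(n_0+1)/4\ge N(\tau+2)/8$.

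(b) Now $a_i(n)+a_j(n')\le1$ almost surely for all $n,n'$. Repeat the argument with $n_0=\infty$. $\square$

The bounds in Theorems 3(c) and 5(a) differ by a factor less than $8e^2<60$. Quietness matters here, since it excludes protocols in which a satisfied player changes strategy only to send a signal.

## 4 Nonconvex Shared Constraints

For (G2), relaxation alone is insufficient. Consider the constraint $x_1^Tx_2\le0$ on $\mathbb R^3\times\mathbb R^3$ at the pair of coordinate vectors $(e_1,e_2)$. Either player may move along $e_3$, but two concurrent such moves are infeasible, however short. We therefore add a quadratic margin, in the spirit of inner approximation methods [1].

### 4.1 Algorithm Design and Assumptions

**Assumption 4.** The shared set is $C=\{x\in Y:g_j(x)\le0,\ 1\le j\le m\}$, where $Y=\prod_iY_i$ and each $Y_i$ is compact and convex. On $Y$, each $g_j$ is continuous, $\sigma$-weakly convex with $\sigma\ge0$, and convex in every block. It depends only on the players in a set $\mathcal N_j$. The potential $P$ satisfies (1), is continuously differentiable near $Y$, is convex in every block on $Y$, and satisfies (12) on $Y$.

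For $y\in C$, replace the feasible set in (2) by
$$\widetilde X_i(y)\triangleq\big\{v\in Y_i:\ g_j(v,y_{-i})+21\sigma\|v-y_i\|^2\le0\ \text{ whenever } i\in\mathcal N_j\big\}.$$
This set is convex, contains $y_i$, and is contained in $X_i(y_{-i})$.

### 4.2 Convergence Analysis

**Theorem 6 (Feasibility and convergence for (G2)).** Let Assumptions 2–4 hold, with $\mu\ge L$ and $\gamma\le\gamma_\tau$. The modified scheme has the following properties.

(a) On every sample path, $x(k)\in C$ for all $k$.

(b) Almost surely, every cluster point $\bar x$ satisfying the following Slater condition is a GNE: each player $i$ has some $v\in Y_i$ with $g_j(v,\bar x_{-i})<0$ whenever $i\in\mathcal N_j$.

**Proof.** (a) Lemma 2(b) gives $x(k)\in Y$. Fix a constraint $j$ and a final time. Retain only the coordinates of the players in $\mathcal N_j$ and their unskipped moves before that time, renumbered $0,\dots,K-1$. This is an execution with constant steplength $\gamma$ and delays at most $\tau$.

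Put $z(-1)=x(0)$, $u(-1)=0$ and $A_{-1}=\emptyset$. By Lemma 2(b), $x(K)=\sum_{r\ge-1}c_rz(r)$ for a probability vector $c$. We also have
$$z(r)-x(K)=u(r)-\gamma\sum_{l\in I_K\setminus A_r}u(l).\tag{14}$$
Multiply (14) by $c_r$ and sum over $r$. The left side vanishes for every choice of the vectors $u(l)$, since the weights do not depend on them. Hence
$$c_l=\gamma\sum_{r:\,l\notin A_r}c_r\qquad(l\in I_K).$$

Write $F_l=\sum_{r\le l}c_r$. The last identity gives $\gamma F_l\le c_l\le\gamma F_{l+\tau}$. We claim that $F_{l-1}\ge(1-\eta)F_l$ for all $l\ge0$. This is clear for $l\ge K$. For smaller $l$, backward induction gives $c_l\le\gamma(1-\eta)^{-\tau}F_l\le\eta F_l$, which proves the claim. Consequently all $F_l$ are positive, and
$$\gamma F_{l+\tau}\le e\gamma F_l\le e\,c_l\qquad(l\in I_K).$$

Let $\|\cdot\|_c$ be the $L^2$ norm for the weights $c$. Set $a_l=\|u(l)\|$ and $t_r=\gamma\sum_{l\in I_K\setminus A_r}a_l$, and define
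$$t_l^*=\max_{n\ge l}\frac1{F_n}\sum_{r\le n}c_rt_r.$$
These averages are conditional expectations of $t$ for the nested partitions that merge $\{-1,\dots,n\}$ into one atom. Doob's maximal inequality gives $\|t^*\|_c\le2\|t\|_c$. Since $l\notin A_r$ implies $r\le l+\tau$,
$$\|t\|_c^2=\sum_{l\in I_K}a_l\,\gamma\sum_{r:\,l\notin A_r}c_rt_r\le\sum_{l\in I_K}a_l\,\gamma F_{l+\tau}\,t_l^*\le2e\|a\|_c\|t\|_c.$$
By (14), $\sum_rc_r\|z(r)-x(K)\|^2\le(1+2e)^2\|a\|_c^2\le42\|a\|_c^2$. Weak convexity and the margin now yield
$$g_j(x(K))\le\sum_rc_r\Big[g_j(z(r))+\tfrac\sigma2\|z(r)-x(K)\|^2\Big]\le-21\sigma\|a\|_c^2+21\sigma\|a\|_c^2=0.$$

(b) Let $\widetilde V_i$ be the regularized gap over $\widetilde X_i$. The descent argument of Theorem 4 applies with $\widetilde V_i$ in the definition of $W_k$. It gives $W_k\to0$ and $u(k)\to0$ almost surely.

Apply (13) to $E_k=\{x(k)\in O\}$ for every open ball $O$ with rational center and radius. Recall that $y(k+\tau)=x(k+\tau)$ on $G_k$. Almost surely, for every cluster point $\bar x$ and every $i$, there is therefore a subsequence of iterates tending to $\bar x$ along which $\widetilde V_i\to0$.

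Suppose $\bar x$ satisfies the Slater condition and player $i$ has a profitable deviation. Mixing it with a Slater point gives a profitable $v\in Y_i$ that satisfies this player's shared constraints strictly. At $\bar x_i+s(v-\bar x_i)$, convexity bounds both the gain and the constraint slacks below by a positive multiple of $s$. The margin and the proximal term are $O(s^2)$.

For a small fixed $s>0$, this strategy thus satisfies the tightened constraints strictly and has positive regularized gain. By continuity, $\widetilde V_i$ is bounded away from zero on $C$ near $\bar x$, a contradiction. $\square$

## 5 Concluding Remarks

Relaxing best responses by the factor $\tau^\tau/(\tau+1)^{\tau+1}$ reconciles bounded delays with convex shared constraints. Under causal delays, Shearer's criterion describes exactly the steplengths that preserve strict feasibility, and the resulting Jensen inequality replaces smoothness in the convergence analysis.

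Three questions remain. We have not determined the best feasibility constant when $N\le\tau$. For noncausal delays we prove convergence but no rate polynomial in $\tau$. Finally, our results concern gaps and cluster points, and they do not show that the whole sequence converges to a single equilibrium.
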